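# Phase Retrieval from Local Measurements: Optimal Noise Tolerance and a Brownian Limit Law for Eigenvector-Based Angular Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy under Gaussian noise of the eigenvector method for recovering a signal of length $d$ from masks of length $\delta$. Earlier guarantees rest on a spectral gap and, at a fixed noise level $\sigma$ per lifted entry, cover only $d=O(\delta)$. We show that the mean squared phase error is $O(\sigma^2/\delta+\sigma^2d/\delta^3)$, which is minimax optimal. For unimodular signals we find the limit law of the error: its slowly varying part is a Brownian motion of explicit diffusivity with a single phase slip. Consequently, apart from one boundary case, the phases of the eigenvector correlate with the signal whenever any estimator does. This holds although the eigenvector itself can be localized and asymptotically orthogonal to the signal.

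## 1. Introduction

Suppose that $\mathbf x_0\in\mathbb C^d$ is observed through noisy intensities $|\langle\mathbf a_j,\mathbf x_0\rangle|^2+n_j$, where each $\mathbf a_j$ is supported on $\delta\ll d$ consecutive entries. Iwen, Preskitt, Saab and Viswanathan [12], building on [13], gave a two-stage method for this problem. A linear solve estimates a band of $\mathbf x_0\mathbf x_0^*$, and a top eigenvector then estimates the phases of $\mathbf x_0$. Their analysis divides by an eigenvalue gap of order $\delta^3/d^2$. At a fixed noise level it therefore gives no information once the signal is longer than a constant number of masks.

We ask how long a signal the method really recovers, and whether any method does better. Both questions turn out to have the answer $d\asymp\delta^3/\sigma^2$.

### 1.1. Local Correlation Measurements

Throughout, $\delta\ge2$, $d\ge4\delta$ and $D=2\delta-1$. Let $T_\delta$ erase the matrix entries whose indices are at cyclic distance at least $\delta$, and let $\mathcal H^d$ be the space of Hermitian matrices. Intensities taken with shifts of masks supported in $\{1,\dots,\delta\}$ have the form $\mathcal A(T_\delta(\mathbf x_0\mathbf x_0^*))+\mathbf n$ with $\mathcal A$ linear. We study the lifted model

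$$X=T_\delta(\mathbf x_0\mathbf x_0^*)+\sigma W,\tag{1}$$

where $W$ is a standard Gaussian element of $T_\delta(\mathcal H^d)$. Its band entries are independent up to symmetry and have unit variance. They are circular complex off the diagonal and real on it.

If $\mathbf n\sim N(0,\sigma_0^2I)$, every injective $\mathcal A$ leads to (1) with $\sigma=\sigma_0/\sigma_{\min}(\mathcal A)$. Indeed, the least squares error is Gaussian with covariance at most $\sigma^2I$, and one can add independent noise with the missing covariance. For the masks $\mathbf e_1+i^p\mathbf e_{k+1}$, $0\le p\le3$, $1\le k<\delta$, polarization gives the off-diagonal part of (1) directly, with $\sigma=\sigma_0/2$. For unimodular signals that part is a sufficient statistic, so our lower bounds apply to these raw intensities.

### 1.2. Contributions

Write $\operatorname{sgn}z=z/|z|$ entrywise, with $\operatorname{sgn}0=1$, and put $\tilde{\mathbf x}_0=\operatorname{sgn}\mathbf x_0$. The phase estimate analyzed in [12] is the following.

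> **Algorithm 1.**
> 1. Compute $X$ from the measurements.
> 2. Form $\tilde X$ by applying $\operatorname{sgn}$ to the band entries of $X$ and setting the diagonal to $1$.
> 3. Compute a top eigenvector $\mathbf u$ of $\tilde X$ and return $\mathbf z=\operatorname{sgn}\mathbf u$.

For unimodular $\mathbf z$ define the loss and the overlap by

$$\mathcal L(\mathbf z)=\frac1d\min_\theta\|\mathbf z-e^{i\theta}\tilde{\mathbf x}_0\|_2^2,\qquad \operatorname{ov}(\mathbf z)=\frac1d|\tilde{\mathbf x}_0^*\mathbf z|.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, if $\sigma_*:=\sigma/\min_j|(x_0)_j|^2\le c$, then Algorithm 1 satisfies*

$$\mathbb E\,\mathcal L(\mathbf z)\le C\sigma_*^2\Big(\frac1\delta+\frac d{\delta^3}\Big).$$

The main result allows noise of order $\sqrt\delta$ per entry and gives the error exactly. Here line 2 is skipped.

**Theorem 2.** *Let $\mathbf x_0$ be unimodular, let $\mathbf u$ be a unit top eigenvector of $X$, and let $\mathbf z=\operatorname{sgn}\mathbf u$. Suppose that*

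$$\delta\to\infty,\qquad \sigma^2/D\to r\in[0,1),\qquad d\sigma^2/\delta^3\to s\in[0,\infty).$$

*Let $g$ be a standard complex Gaussian and $B$ a standard Brownian motion, and put*

$$\mu=\mathbb E\operatorname{sgn}\big(\sqrt{1-r}+\sqrt r\,g\big)>0,\qquad \varsigma^2=\frac{3s}{2(1-r)^2}.$$

*(a) There are a random index $j_*$ and a random angle $\phi$ such that, in law and in the uniform norm on $0\le t\le1$,*

$$\frac{e^{i\phi}}d\sum_{j_*\le j<j_*+td}\overline{(x_0)_j}\,z_j\ \Longrightarrow\ \mu\int_0^te^{i\varsigma B(t')}\,dt'.$$

*In particular $\mathbb E\operatorname{ov}(\mathbf z)^2\to8\mu^2\varsigma^{-4}\big(e^{-\varsigma^2/2}-1+\varsigma^2/2\big)>0$, read as $\mu^2$ when $s=0$.*

*(b) If also $d^3\sigma^2/\delta^5\to\infty$, then $\|\mathbf u\|_1/\sqrt d\to0$ in probability.*

**Theorem 3.** *Let the entries of $\mathbf x_0$ be independent and uniform on the unit circle, and let $\mathbf z$ be any unimodular estimator based on $X$.*

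*(a) $\mathbb E\,\mathcal L(\mathbf z)\ge c\min\{1,\ \sigma^2/\delta+\sigma^2d/\delta^3\}$ for an absolute constant $c>0$.*

*(b) If $\delta\to\infty$, and either $d\sigma^2/\delta^3\to\infty$ or $\liminf\sigma^2/D>1$, then $\mathbb E\operatorname{ov}(\mathbf z)^2\to0$.*

Thus, leaving aside $r=1$, recovery is possible exactly when $r<1$ and $s<\infty$, and the eigenvector achieves it. At fixed $\sigma$, the vector $\mathbf u$ is asymptotically orthogonal to the signal once $d\gg\delta^{5/3}$, while its phases remain consistent for all $d\ll\delta^3$. The entrywise rounding in line 3 is therefore essential.

The main tool is a deterministic, exact reduction of the band eigenproblem to a tridiagonal one whose entries depend locally on the noise. In a tridiagonal problem, localization affects the moduli of the ground state, whereas the phases are sums of local terms.

### 1.3. Connection to Ptychography

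One-dimensional ptychography uses the modulations of a single window as masks. Windows with injective $\mathcal A$ are constructed in [13] and characterized in [16], and Theorems 1 and 2 apply to them through the reduction in §1.1. Unimodular signals are pure phase objects. Theorem 2 says that their reconstructed phase decorrelates exponentially, over a length of $\frac43(1-r)^2\delta^3/\sigma^2$ pixels.

### 1.4. Related Work

For unimodular signals and small $\sigma$, the bound of [12] gives $\mathcal L\lesssim\sigma^2(d/\delta)^4$ in model (1). Filbir, Krahmer and Melnyk [9] improve this to $\sigma^2(d/\delta)^2$, times a factor $1+d\|\mathbf u\|_\infty^2$ for the unit eigenvector. These results, and the lower bounds of [11], concern worst-case noise. Banded rank-one data also arise in quantum time-series estimation [14].

The eigenvector method is due to Singer [17]. Zhang [18] proved that it is exactly minimax on Erdős–Rényi graphs, which have a large gap. Abbe et al. [1] synchronize on grids without a gap, by other algorithms. The rate in Theorem 1 is the one suggested by the Cramér–Rao bound of [6].

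The condition $r<1$ is a local form of the Baik–Ben Arous–Péché transition [3]. Au [2] treats band noise with a full finite-rank spike, whereas our spike is itself banded. The localization scale $\delta\asymp d^{3/5}$ was recently found for adjacency matrices of band random graphs [19], where the top eigenvector is nonnegative and there are no phases to estimate.

Our reduction uses the Lyapunov–Perron method from the theory of exponential dichotomies [7], together with discrete Wronskians. The lower bounds use a Mermin–Wagner twist, as in [1], and the sub-Gaussian second moment method of [15].

### 1.5. Organization

Section 2 proves the reduction. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, and Section 6 lists open questions.

## 2. Perturbation Theory without a Spectral Gap

Put $N=\lfloor d/\delta\rfloor$ and $h=d/N$. For $a\in\mathbb Z$ define the *block* $I_a=\mathbb Z\cap[ah,(a+1)h)$ and the affine sequence $\ell_a(j)=j/h-a$. Let $\mathcal X_\gamma$ be the space of sequences on $\mathbb Z$ with finite norm

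$$\|f\|_{a,\gamma}^2=h^{-1}\sum_je^{-2\gamma|\ell_a(j)|}|f_j|^2 .$$

The space does not depend on $a$. Estimates attached to block $a$ use the norm centered at $a$.

A *band operator* is a bounded Hermitian operator $E$ on $\ell^2(\mathbb Z)$ with $E_{jk}=0$ for $|j-k|\ge\delta$. It couples only adjacent blocks. We identify $T_\delta(\mathcal H^d)$ with the $d$-periodic band operators. Let $P$ have all band entries equal to $1/D$. The equation $(P+Z)\psi=\lambda\psi$ then reads $A\psi=P\psi$, with $A=\lambda-Z$.

Fix $\kappa\in(0,1)$. In this section all constants, including $\beta_0$ and $\gamma$, depend only on $\kappa$. A band operator $A$ is *$\beta$-admissible* if its spectrum lies in $(\kappa,1/\kappa)$ and $Q=A^{-1}-1$ satisfies

$$\|Q\|_\square:=\sup_{I,I'}h^{-1}|\mathbf 1_I^*Q\mathbf 1_{I'}|<\beta^2,$$

where $I,I'$ range over intervals of at most $2\delta$ points. We have $\|Q\|_\square\le2\|Q\|$, but $\|Q\|$ need not be small.

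Put $|E|_a=\sum_be^{-\gamma|b-a|}\|\mathbf 1_{I_b}E\|$. A smooth map $F$ from the $\beta_0$-admissible operators to $\mathbb C$ or $\mathcal X_{2\gamma}$ is *local at $a$* if $\|F\|\le C$ and, for $k\le3$,

$$\|F(A)-F(A')\|\le C|A-A'|_a,\qquad\|F^{(k)}(A)[E_1,\dots,E_k]\|\le C|E_1|_a\|E_2\|\cdots\|E_k\|.$$

**Theorem 4.** *For each $\beta$-admissible $A$ with $\beta\le\beta_0$ there are solutions $\zeta_a$ of $A\zeta=P\zeta$, complex numbers $w_a=1+O(\beta)$ and real numbers $v_a=2+O(\beta)$ with the following properties.*

*(a) $\|\zeta_a-A^{-1}\ell_a\|_{a,2\gamma}\le C\beta$. As functions of $A$, the quantities $\zeta_a,w_a,v_a$ are local at $a$ and commute with complex conjugation.*

*(b) Suppose that $A$ is periodic, that $A-P\succeq0$ as a $d\times d$ matrix, and that $\psi\ne0$ is in its kernel. Let $J$ be the cyclic tridiagonal $N\times N$ matrix with*

$$J_{aa}=v_a,\qquad J_{a+1,a}=\overline{J_{a,a+1}}=-1/w_a.$$

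*For $y\in\mathbb C^N$ define $f_y\in\mathbb C^d$ by*

$$f_y=\frac{y_{a+1}}{\bar w_a}\zeta_a-\frac{y_a}{w_a}\zeta_{a+1}\quad\text{on }I_a.\tag{2}$$

*Then $J\succeq0$, and $\psi=f_q$ for some $q\in\ker J$. Moreover,*

$$\|f_y\|_2^2\ge ch\|y\|_2^2,\qquad f_y^*(A-P)f_y\le Ch\,y^*Jy.\tag{3}$$

*Proof.* Write $R=A^{-1}$. The series $R=\kappa\sum_m(1-\kappa A)^m$ gives $\|\mathbf 1_{I_a}R\mathbf 1_{I_b}\|\le Ce^{-10\gamma|a-b|}$ for small $\gamma$. Taking a geometric mean with admissibility,

$$|\mathbf 1_I^*Q\mathbf 1_{I'}|\le C\beta h\,e^{-5\gamma\operatorname{dist}(I,I')/h}.\tag{4}$$

The rows of $P$ are normalized indicators of intervals. Hence, on both $\mathcal X_\gamma$ and $\mathcal X_{2\gamma}$, the operators $P$ and $R$ are bounded and, by Schur's test, $\|PQP\|\le C\beta$.

*Step 1: the unperturbed equation.* The symbol $\hat P(z)=D^{-1}\sum_{|k|<\delta}e^{ikz}$ satisfies $|1-\hat P(z)|\ge c\delta^2|z|^2$ for $|z|\le1/\delta$, by Taylor expansion. For real $z$ with $1/(2\delta)\le|z|\le\pi$ we have $1-\hat P(z)\ge c$, and an imaginary shift of size $2\gamma/h$ changes $\hat P$ by $O(\gamma)$. So for small $\gamma$, the only zero of $1-\hat P$ in the strip $|\operatorname{Im}z|\le2\gamma/h$ is the double zero at $0$. Also $|1-\hat P|\ge c\gamma^2$ in this strip when $|\operatorname{Im}z|\ge\gamma/h$.

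It follows that the kernel of $1-P$ in $\mathcal X_{2\gamma}$ consists of the affine sequences. It also follows that $1-P$ has real convolution inverses $G^\pm$, bounded on $\ell^2$ with weight $e^{\mp\gamma'\ell_a}$ for all $\gamma'\in[\gamma,2\gamma]$. Then

$$G'=G^+\mathbf 1_{\{\ell_a\ge0\}}+G^-\mathbf 1_{\{\ell_a<0\}}\qquad\text{and}\qquad G=1+G'P$$

are bounded right inverses of $1-P$ on both spaces.

*Step 2: slow solutions.* Call $f\in\mathcal X_{2\gamma}$ *slow* if $Af=Pf$, that is, if $(1-P)f=QPf$. With $K=GQP$, this says that $(1-K)f$ is affine. Both $PK=(1+PG')PQP$ and $K^2=GQ\,PK$ have norm $O(\beta)$. Hence $S_a=(1-K)^{-1}$ is bounded on both spaces, and the slow solutions form the two-dimensional space $\{S_a\ell:\ell\text{ affine}\}$. If $f=S_a\ell$, then $Pf=\ell+PKf$ and $f=RPf$. Therefore

$$S_a\ell=R\ell+O(\beta\|\ell\|).\tag{5}$$

*Step 3: the Wronskian.* Let $M=P-A$, $\chi=\mathbf 1_{[t,\infty)}$ and $\omega=\delta(\delta-1)/(6h)$. Define

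$$[f,f']_t=\omega^{-1}f^*(M\chi-\chi M)f'.$$

This finite sum satisfies $[f',f]_t=-\overline{[f,f']_t}$ and

$$[f,f']_{t+1}-[f,f']_t=\omega^{-1}\big(\bar f_t(Mf')_t-\overline{(Mf)_t}f'_t\big).\tag{6}$$

On slow solutions it is therefore independent of $t$. For $A=1$ we have $[\mathbf 1,\ell_a]=1$ and $[\mathbf 1,\mathbf 1]=[\ell_a,\ell_a]=0$.

Take $t=\min I_a$, so that the form is bounded in the norms centered at $a$. With $\Pi=P\chi-\chi P$,

$$R(M\chi-\chi M)R=\Pi+R\Pi Q+Q\Pi+(1-\chi)Q\chi-\chi Q(1-\chi).$$

The rows and columns of $\Pi$ are interval indicators times $\pm1/D$. On $I_b$, an affine sequence of bounded norm is a combination of interval indicators of total weight $O(1+|b-a|)$. By (4), each of the last four terms is $O(\beta h)$ between two such sequences. Together with (5), this shows that $[S_a\ell,S_a\ell']$ is within $O(\beta)$ of its value at $A=1$.

*Step 4: the recurrence.* Let $\xi=S_a\ell_a$ and $\varphi=S_a\mathbf 1$. For real $\vartheta$, the condition $[\xi+i\vartheta\varphi,\xi+i\vartheta\varphi]=0$ reads

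$$\operatorname{Im}[\xi,\xi]-2\vartheta\operatorname{Re}[\varphi,\xi]+\vartheta^2\operatorname{Im}[\varphi,\varphi]=0.$$

It has exactly one root in $[-1,1]$, which is $O(\beta)$ and smooth in the coefficients. With this root put

$$\zeta_a=\xi+i\vartheta\varphi,\qquad w_a=[\zeta_a,\zeta_{a+1}]=1+O(\beta).$$

On slow solutions the functional $[\zeta_a,\cdot\,]$ has kernel $\mathbb C\zeta_a$. It annihilates the left side of

$$\zeta_{a-1}/\bar w_{a-1}+\zeta_{a+1}/w_a=v_a\zeta_a,\tag{7}$$

so this equation defines $v_a=[\zeta_{a-1},\zeta_{a+1}]/(w_{a-1}w_a)=2+O(\beta)$. Substituting (7) into $[\zeta_{a+1},\zeta_{a+1}]=0$ gives $\bar v_a=v_a$.

The construction commutes with conjugation, since $G$ is real and $\vartheta$ changes sign. By the resolvent identity, differences and derivatives of $S_a\ell$ are sums of products of bounded operators with the perturbations inserted. Since $\|Ef\|_{a,2\gamma}\le C|E|_a\|f\|_{a,\gamma}$, the maps $\xi$ and $\varphi$ are local at $a$. So are their brackets, and hence $\zeta_a$, $w_a$ and $v_a$. This proves (a).

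*Step 5: proof of (b).* Put $q_a=-[\zeta_a,\psi]$. This sequence is $N$-periodic, and (7) gives $Jq=0$. Let $f^{(a)}$ be the slow solution on the right of (2). It is the unique one with $-[\zeta_a,f^{(a)}]=y_a$ and $-[\zeta_{a+1},f^{(a)}]=y_{a+1}$. Thus $\psi=f_q$.

For general $y$, (7) gives $f^{(a)}-f^{(a-1)}=-(Jy)_a\zeta_a$. On $I_a$ we have $Mf_y=M(f_y-f^{(a)})$, so only pairs straddling a block boundary contribute to $f_y^*Mf_y$. The boundary between $I_{a-1}$ and $I_a$ contributes

$$-\omega(Jy)_a[f^{(a)},\zeta_a]+O(h|(Jy)_a|^2).$$

Since $[f^{(a)},\zeta_a]=\bar y_a$, summing over $a$ gives

$$0\le f_y^*(A-P)f_y=\omega\,y^*Jy+O(h\|Jy\|_2^2).$$

A negative eigenvalue of $J$ would therefore be at most $-c$. Gershgorin's theorem gives $J\succeq-C\beta$, so $J\succeq0$. Then $\|Jy\|_2^2\le5y^*Jy$, and the second bound in (3) follows.

For the first bound, let $\ell=y_a+(y_{a+1}-y_a)\ell_a$ and $m=|y_a|+|y_{a+1}|$. By (a) and (4),

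$$\sum_{I_a}\bar\ell f_y=\sum_{I_a}|\ell|^2+O(\beta hm^2).$$

The right side has size comparable to $hm^2$, and Cauchy–Schwarz finishes the proof. ∎

Define the *gauge field* by $\alpha_a=\arg w_a$, $\Theta_0=0$ and $\Theta_{a+1}=\Theta_a+\alpha_a$. Let $J_{(a,b)}$ be the tridiagonal matrix formed on the indices strictly between $a$ and $b$, and put

$$\Gamma(a,b)=\frac{\prod_{a\le i<b}|w_i|^{-1}}{\det J_{(a,b)}}.$$

The next lemma writes $q_a$ as a sum over the two routes from a site $o$ to $a$.

**Lemma 5.** *In the setting of Theorem 4(b), suppose that $J^o:=J_{(o,o+N)}\succ0$. Then for $o<a<o+N$,*

$$q_a=q_o\,e^{-i(\Theta_a-\Theta_o)}\,\big((J^o)^{-1}\big)_{aa}\big(\Gamma(o,a)+e^{i\Theta_N}\Gamma(a,o+N)\big).\tag{8}$$

*The hypothesis holds for every $o$ unless $e^{i\Theta_N}=-1$.*

*Proof.* Formula (8) is Cramer's rule for the tridiagonal system with boundary values $q_o=q_{o+N}$. Suppose that $J^o$ is singular. Conjugation by $\operatorname{diag}(e^{i\Theta_a})$ makes its off-diagonal entries negative. By Perron–Frobenius it has a null vector with $y_ae^{i\Theta_a}>0$. Extended by $y_o=0$, this vector has $y^*Jy=0$, so $Jy=0$. The equation at $o$ then forces $e^{i\Theta_N}=-1$. ∎

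We also record a gradient bound. Assign each free entry $Z_{jk}$, $j\le k$, of a periodic $Z$ to the block containing $j$. Let $S=\sum_{a\in\mathcal I}F_a(\lambda'-Z)$, where $\mathcal I\subset\{0,\dots,N-1\}$ and each $F_a$ is scalar and local at $a$. Operator norms are dominated by Frobenius norms, so the gradient in the entries of block $b$ satisfies

$$|\nabla_bS|\le C\nu_b,\qquad\nu_b=\sum_{a\in\mathcal I}e^{-\gamma\operatorname{dist}(a,b)},\qquad\sum_b\nu_b^2\le C|\mathcal I|,\tag{9}$$

with cyclic distance. Second derivatives in one entry of block $b$ are also $O(\nu_b)$. The same bounds hold for $\partial_{\lambda'}S$.

## 3. Recovery Guarantees for Nonvanishing Signals

Conjugating $\tilde X/D$ by $\operatorname{diag}(\tilde{\mathbf x}_0)$ gives $H=P+Z$. The free entries of $Z$ are independent, and their laws are invariant under complex conjugation. Since $|\operatorname{sgn}(1+z)-1|\le2|z|$, they satisfy $|Z_{jk}|\le2\epsilon|W_{jk}|$ with $\epsilon=\sigma_*/D$.

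Theorem 1 is trivial if $N\epsilon^2\ge1$. We may therefore assume $N\epsilon^2<1$, so that $d\le C\epsilon^{-3}$.

Take $\kappa=1/2$, a small absolute constant $\beta$, and $\eta=\beta^2/100$. Let $\Omega$ be the event that all absolute row sums of $Z$ are at most $\eta$. For small $\sigma_*$, Gaussian concentration gives

$$\mathbb P(\Omega^c)\le de^{-c\delta/\sigma_*^2}\le de^{-c/\epsilon}.$$

On $\Omega$, the operator $\lambda'-Z$ is $\beta$-admissible whenever $|\lambda'-1|\le\eta$, and the top eigenvalue $\lambda$ of $H$ lies in this range.

**Lemma 6.** *If each $F_a$ is real, local at $a$, and odd under conjugation, then*

$$\mathbb E\Big[\mathbf 1_\Omega\sup_{|\lambda'-1|\le\eta}S^2\Big]\le C\epsilon^2|\mathcal I|.$$

*Proof.* Fix $\lambda'$. The variable $\mathbf 1_\Omega S$ is odd, so its mean is zero. Let $Z^e$ be $Z$ with the free entry $e$, in block $b$, set to zero. If $Z\in\Omega$, the segment from $Z$ to $Z^e$ lies in $\Omega$, and

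$$|S(Z)-S(Z^e)|\le|\nabla_eS(Z^e)||Z_e|+C\nu_b|Z_e|^2,\qquad|\nabla_eS(Z^e)|\le|\nabla_eS(Z)|+C\nu_b|Z_e|.$$

Since $Z^e$ is independent of $Z_e$, the Efron–Stein inequality gives

$$\mathbb E[\mathbf 1_\Omega S^2]\le C\epsilon^2\,\mathbb E[\mathbf 1_\Omega|\nabla S|^2]+C\delta^2\epsilon^4\sum_b\nu_b^2+Cd^4\,\mathbb P(\Omega^c).$$

By (9) and $\delta\epsilon\le1$, this is at most $C\epsilon^2|\mathcal I|$. The same holds for $\partial_{\lambda'}S$. Now use $\sup S^2\le C\int(S^2+(\partial_{\lambda'}S)^2)\,d\lambda'$. ∎

*Proof of Theorem 1.* Work on $\Omega$ with $A=\lambda-Z$, and let $\psi=f_q$ be the conjugated eigenvector. Here $Q$ is small in norm, so $\|\zeta_a-\ell_a\|_{a,2\gamma}\le C\beta$. We have

$$\zeta_a-\ell_a=P(\zeta_a-\ell_a)+(1-A)\zeta_a.$$

The operator $P$ maps $\mathcal X_{2\gamma}$ boundedly into the corresponding weighted sup-norm space, on which $1-A$ has norm $O(\beta)$. Hence $|\zeta_a-\ell_a|\le C\beta$ pointwise on $I_{a-1}\cup I_a$.

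Suppose that $|\Theta_N|\le1$, and normalize so that $q_0>0$. By (8), the argument of $q_ae^{i\Theta_a}$ lies between $0$ and $\Theta_N$ for $0\le a\le N$. Therefore $\tau_a=\arg(e^{i\alpha_a}q_{a+1}/q_a)$ satisfies $|\tau_a|\le|\Theta_N|$. Dividing $(Jq)_a=0$ by $q_a$ and taking real parts gives

$$\frac{\cos\tau_{a-1}}{|w_{a-1}|}\frac{|q_{a-1}|}{|q_a|}+\frac{\cos\tau_a}{|w_a|}\frac{|q_{a+1}|}{|q_a|}=v_a.\tag{10}$$

So neighboring moduli differ by a factor of at most $5$. For $j\in I_a$, formula (2) reads

$$|w_a|\,\psi_j/q_a=|q_{a+1}/q_a|\,e^{i\tau_a}\zeta_a(j)-e^{-i\alpha_a}\zeta_{a+1}(j).$$

The right side has real part at least $1/20$. Bounding its imaginary part gives

$$|\operatorname{sgn}\psi_j-1|\le C\big(|\Theta_N|+|\Theta_a|+|\alpha_a|+|\operatorname{Im}\zeta_a(j)|+|\operatorname{Im}\zeta_{a+1}(j)|\big).$$

This bound is trivial when $|\Theta_N|>1$.

The functionals $\alpha_a$ and $h^{-1/2}\operatorname{Im}\zeta_a(j)$, for $j\in I_{a-1}\cup I_a$, are odd and local at $a$. Lemma 6 now yields

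$$\mathbb E\mathcal L(\mathbf z)\le C(N+h)\epsilon^2+4\,\mathbb P(\Omega^c),$$

which is the claimed bound. ∎

## 4. The Limit Law

Assume the hypotheses of Theorem 2. After conjugation by the signal, $X/D$ becomes $H=P+Z$, where $Z$ has the law of $\epsilon W$ and $\epsilon=\sigma/D$. Write $r_d=D\epsilon^2$. Then

$$\epsilon\to0,\qquad r_d\to r,\qquad N\epsilon^2\asymp d\sigma^2/\delta^3,\qquad d\le C\epsilon^{-4}.$$

Put $\lambda_0=1+r$, $\kappa=(1-\sqrt r)^2/5$, $R=(\lambda_0-Z)^{-1}$ and $L=\log(1/\epsilon)$. Let $\lambda$ and $\psi$ be the top eigenvalue and a unit top eigenvector of $H$. Constants may depend on $r$ and $s$, and "whp" means with probability tending to one.

We use four known results.

- **(F1)** $\mathbb P\big(\|W\|>2\sqrt D+CD^{1/4}(\log d)^{3/4}+Ct\big)\le e^{-t^2}$ [4, Corollary 2.2 and Lemma 2.5].
- **(F2)** As $\delta\to\infty$, the mean spectral distribution of $W/\sqrt D$ tends to the semicircle law [5].
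- **(F3)** Add to a Hermitian $d\times d$ matrix an i.i.d. diagonal with density at most $\rho$. A given interval of length $t$ then contains two or more eigenvalues with probability at most $C(\rho td)^2$. This is Minami's estimate, in the form of [10].
- **(F4)** If $J$ is Hermitian and tridiagonal with spectrum in $[t,5]$, $t>0$, then $|(J^{-1})_{ab}|\le Ct^{-1}e^{-c\sqrt t|a-b|}$ [8].

### 4.1. The Resolvent of the Noise

**Lemma 7.** *There is a conjugation-invariant event $\Omega$ with $\mathbb P(\Omega^c)\le e^{-c/\epsilon}$ on which*

$$\|Z\|_{\ell^2(\mathbb Z)}\le2\sqrt r+o(1),\qquad\|R-1\|_\square=o(1),\qquad\lambda=\lambda_0+o(1),$$

*and all entries of $R-1$ are uniformly $o(1)$. Moreover, on any given arc of at least $\eta d$ points, with $\eta>0$ fixed, the empirical law of $(R\mathbf 1)_j$ tends in probability to the law of $1+\sqrt{r/(1-r)}\,g$.*

*Proof.* By Floquet decomposition, $Z$ is a direct integral of the $d\times d$ matrices with entries $e^{i(k-j)\theta}Z_{jk}$. Each has the law of $\epsilon W$. So (F1) and a polynomially fine net in $\theta$ give the norm bound.

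Multiply $R$ by a Lipschitz cutoff in $\|Z\|$ that equals $1$ up to $2\sqrt r+\kappa$ and vanishes beyond $2\sqrt r+2\kappa$. The law of $Z$ is invariant under shifts and under conjugation by $\operatorname{diag}(e^{ij\theta})$, so $\mathbb ER$ and $\mathbb ER^2$ are scalar. By (F2), these scalars tend to the integrals of $(\lambda_0-t)^{-1}$ and $(\lambda_0-t)^{-2}$ against the semicircle law of variance $r$. The integrals equal $1$ and $1/(1-r)$.

The entries of $R$ and $R^2$, and the quantities $h^{-1}\mathbf 1_I^*R\mathbf 1_{I'}$, are $C\epsilon$-Lipschitz functions of $W$. Each is within $\sqrt\epsilon$ of its mean except with probability $e^{-c/\epsilon}$. By periodicity and exponential decay, only polynomially many need be considered. These bounds define $\Omega$.

On $\Omega$ put $Q=R-1$. By (4), the vector $(H-\lambda_0)R\mathbf 1=PQ\mathbf 1$ has entries $o(1)$, so $\lambda\ge\lambda_0-o(1)$. Conversely, if $PRf=\varrho f$ with $f$ periodic and $\varrho>1$, then $(\varrho-P)f=\varrho^{-1}PQP\,Rf$. This forces $\varrho=1+o(1)$. Hence $P\preceq(1+o(1))R^{-1}$, which gives $\lambda\le\lambda_0+o(1)$.

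For the last claim, regard $R$ as a $d\times d$ matrix. Its law is invariant under conjugation by independent uniform phases. So $(R\mathbf 1)_j$ has the law of $R_{jj}+\sum_{k\ne j}R_{jk}e^{i\theta_k}$, with the $\theta_k$ uniform and independent of $R$. On $\Omega$,

$$R_{jj}\to1,\qquad\max_{k\neq j}|R_{jk}|\to0,\qquad\sum_{k\ne j}|R_{jk}|^2\to\frac r{1-r}.$$

Lindeberg's theorem identifies the limit in law. Arc averages of a bounded Lipschitz function of $(R\mathbf 1)_j$ are $O(\epsilon)$-Lipschitz in $W$, so they concentrate. ∎

On $\Omega$, Theorem 4 therefore applies to $\lambda-Z$ with $\beta=o(1)$. To use the Gaussian Poincaré inequality, we multiply functionals by a Lipschitz cutoff that equals $1$ on $\Omega$ and vanishes at a small fixed operator-norm distance from it. Cutoffs contribute $O(e^{-c/\epsilon})$ and are suppressed below.

### 4.2. The Gauge Field Is Brownian

**Lemma 8.** *The process $t\mapsto\Theta_{\lfloor tN\rfloor}$, computed at $A=\lambda-Z$, converges in law to $\varsigma B$ in the uniform norm.*

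*Proof. Step 1: tightness.* Fix $\lambda'$ near $\lambda_0$ and let $S=\Theta_n-\Theta_m$, computed at $\lambda'-Z$. By symmetry $\mathbb ES=0$. The Poincaré inequality for $S$ and $S^2$, with (9), gives

$$\mathbb ES^4\le C\epsilon^4(n-m)^2.$$

The same holds for $\partial_{\lambda'}S$. Kolmogorov's chaining argument gives tightness, together with

$$\mathbb E\max_{0\le a\le N}\big(|\Theta_a|+|\partial_{\lambda'}\Theta_a|\big)\le C\epsilon\sqrt N.$$

Integrating over $|\lambda'-\lambda_0|\le o(1)$ lets us replace $\lambda$ by $\lambda_0$. This also settles the case $s=0$, so assume $s>0$.

By locality, resampling the entries more than $L^2$ blocks away from $[m,n]$ changes $S$ by $o(1)$ in probability. Every limit process is thus continuous and centered, with independent increments, and hence Gaussian. It remains to compute $\mathbb ES^2$ when $(n-m)/N\to t\in(0,1/2)$.

*Step 2: linearization.* Perturb $A$ in a direction $E$ supported on $I_b\cup I_{b+1}$, where $m+2<b<n-2$, and denote derivatives by dots. Then $M\dot\zeta_a=E\zeta_a$. For slow $f$, (6) shows that $[f,\dot\zeta_a]$ takes one value $[f,\dot\zeta_a]_-$ at cuts to the left of the support and one value $[f,\dot\zeta_a]_+$ at cuts to the right. The second exceeds the first by $\omega^{-1}f^*E\zeta_a$. Put

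$$p_a^\pm=\operatorname{Im}\big([\zeta_{a-1},\dot\zeta_a]_\pm/w_{a-1}\big).$$

Differentiating $[\zeta_a,\zeta_a]=0$ shows that $[\dot\zeta_a,\zeta_a]_\pm$ is real. Then (7) gives $\operatorname{Im}([\dot\zeta_a,\zeta_{a+1}]_\pm/w_a)=-p_a^\pm$. Hence $\dot\alpha_a=p^\pm_{a+1}-p_a^\pm$ for either sign. Telescoping, with the sign switched at $b+1$,

$$\dot S=p_n^+-p_m^--\omega^{-1}\operatorname{Im}(\zeta_b^*E\zeta_{b+1}/w_b).$$

Theorem 4(a) and $\ell_{b+1}=\ell_b-\mathbf 1$ turn this into

$$\dot S=\omega^{-1}\operatorname{Im}\big((R\ell_b)^*ER\mathbf 1\big)+\Big(o(1)+O\big(e^{-\gamma\operatorname{dist}(b,\{m,n\})}\big)\Big)\|E\|.\tag{11}$$

Let $V=I_m\cup\dots\cup I_{n-1}$ and define

$$Y=\omega^{-1}\operatorname{Im}\big(\mathbf 1_V^*R(\ell_b\mathbf 1_V)\big)=\frac6{\delta(\delta-1)}\sum_{j<k\text{ in }V}(k-j)\operatorname{Im}R_{jk}.$$

This does not depend on $b$. Since $\dot R=-RER$, the derivative $\dot Y$ also satisfies (11). For all other $b$, including periodic copies, both derivatives are $O(e^{-\gamma\operatorname{dist}(b,\{m,n\})}\|E\|)$.

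Thus $|\nabla(S-Y)|^2=o(N)$ on $\Omega$. Both variables are centered, so the Poincaré inequality gives $\mathbb E(S-Y)^2=o(N\epsilon^2)\to0$.

*Step 3: the variance.* Up to exponentially small errors we may use the $d\times d$ resolvent. Put $\pi_k=\mathbb E|R_{k0}|^2$ for $|k|\le d/2$. Invariance under diagonal unitary conjugation makes the terms of $Y$ uncorrelated, with $\mathbb E(\operatorname{Im}R_{jk})^2=\pi_{k-j}/2$. Terms with $k-j>\delta L^2$ are negligible, so

$$\mathbb EY^2=(1+o(1))\frac{9td}{\delta^4}\sum_kk^2\pi_k+o(1).$$

Multiply the identity $\lambda_0R_{k0}=\mathbf 1_{k=0}+\sum_lZ_{kl}R_{l0}$ by $R_{0k}$. Gaussian integration by parts gives

$$\lambda_0\pi_k=\mathbf 1_{k=0}\,\mathbb ER_{00}+\epsilon^2\sum_{|l-k|<\delta}\mathbb E\big[R_{ll}|R_{k0}|^2+R_{kk}|R_{l0}|^2\big].$$

On $\Omega$ the diagonal entries of $R$ are $1+o(1)$. Uniformly in $k$, then,

$$\pi_k=(1+o(1))\big(\mathbf 1_{k=0}+r_d(P\pi)_k\big)+O(e^{-c/\epsilon}).$$

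Iterate the corresponding upper and lower bounds, using that $P$ preserves positivity and $r<1$. The kernel of $P^i$ has variance $i\delta(\delta-1)/3$, so

$$\sum_kk^2\pi_k\sim\frac{\delta^2}3\sum_{i\ge1}ir_d^i\sim\frac{\delta^2r_d}{3(1-r)^2}.$$

Since $r_d\sim\sigma^2/(2\delta)$, we conclude that $\mathbb EY^2\to\varsigma^2t$. ∎

### 4.3. Localization

For an arc $V$, let $\lambda(V)$ be the top eigenvalue of the principal submatrix $H_V$.

**Lemma 9.** *If $\delta\le|V|=o(d)$ and $\vartheta=\epsilon\sqrt{\delta/|V|}$, then $(\lambda-\lambda(V))/\vartheta\to\infty$ in probability.*

*Proof.* There are $n\to\infty$ disjoint translates of $V$, and their top eigenvalues are independent. Choose $\lambda_1$ with $\mathbb P(\lambda(V)>\lambda_1)=n^{-1/2}$. Then $\lambda>\lambda_1$ whp.

Suppose that $\mathbb P(\lambda(V)\ge\lambda-K\vartheta)$ stays bounded below along a subsequence, for some fixed $K$. By Lemma 7, so does the probability of

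$$\mathcal E=\{\lambda(V)\ge\lambda_1-K\vartheta,\ \ \lambda(V)\ge\|Z_V\|+\kappa\}.$$

On $\mathcal E$, a unit top eigenvector $f$ of $H_V$ has $f^*P_Vf\ge\kappa$. Adding $2K\vartheta P_V/\kappa$ to $Z_V$ therefore raises $\lambda(V)$ above $\lambda_1$. This shift has Frobenius norm $O(\epsilon)$. The Cameron–Martin formula and Cauchy–Schwarz give $\mathbb P(\mathcal E)\le C_Kn^{-1/4}$, a contradiction. ∎

*Proof of Theorem 2(b).* Let $m=\lceil\delta\epsilon^{-2/3}\rceil$, which is $o(d)$ by hypothesis. Let $V_t\subset V'_t\subset V''_t$ be the arcs of radii $m,2m,3m$ about $t$. Take a $1/m$-Lipschitz function $\chi$ that equals $1$ on $V_t$ and is supported in $V'_t$. The IMS localization identity gives

$$(\lambda-\lambda(V_t'))\|\chi\psi\|_2^2\le\tfrac12\sum_{j,k}(\chi_j-\chi_k)^2\bar\psi_jH_{jk}\psi_k\le C(\delta/m)^2\|\mathbf 1_{V_t''}\psi\|_2^2.$$

For the last step, subtract a constant from $\chi$ on each pair of adjacent blocks and use $\|H\|\le C$.

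Fix $K$. By Lemma 9, whp all but $o(d)$ values of $t$ satisfy $\lambda-\lambda(V'_t)\ge K(\delta/m)^2$. For these $t$ we have $\|\mathbf 1_{V_t}\psi\|_2^2\le(C/K)\|\mathbf 1_{V''_t}\psi\|_2^2$. Applying Cauchy–Schwarz separately to these and to the remaining $t$,

$$\|\psi\|_1\le(2m+1)^{-1/2}\sum_t\|\mathbf 1_{V_t}\psi\|_2\le\big(CK^{-1/2}+o(1)\big)\sqrt d.$$

Now let $K\to\infty$. ∎

### 4.4. The Phase Slip

Write $\psi=f_q$, and let $a_*$ minimize $|q_a|$.

**Lemma 10.** *Let $s>0$.*

*(a) For each $\eta>0$, whp $\operatorname{sgn}(q_a)e^{i\Theta_a}$ is constant up to $o(1)$ on $a_*+2\eta N\le a\le a_*+N-2\eta N$.*

*(b) In every joint subsequential limit, $a_*/N\in\mathbb R/\mathbb Z$ is independent of $B$.*

*Proof.* (a) By (F3), whp the top two eigenvalues of $H$ differ by at least $\epsilon^{11}$. By (3) and the min-max principle, the second smallest eigenvalue of $J$ is then at least $c\epsilon^{11}$.

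Call $o$ a *center* if $|q_o|\ge\epsilon^2\|q\|_2$. A maximizer of $|q_a|$ is one, since $N\asymp\epsilon^{-2}$. For a center $o$ we obtain $J^o\succeq c\epsilon^{15}$. Cramer's rule gives, for indices in $[o,o+N]$,

$$\Gamma(a,b)=\frac{|(J_{(a,b)}^{-1})_{a+1,b-1}|}{|w_aw_{b-1}|},\qquad\Gamma(a,b)=\Gamma(a,k)\,\Gamma(k,b)\,(J_{(a,b)}^{-1})_{kk}\quad(a<k<b).$$

So $\Gamma\le\epsilon^{-C}$, and $\log\Gamma$ is additive up to an error $O(L)$.

Fix finitely many windows of $\lceil1/\epsilon\rceil$ blocks such that every arc of $\eta N$ blocks contains one. By Lemma 9 and (3), whp $J\succeq c\epsilon^{3/2}$ on the interior of each window. Then (F4) and approximate additivity give

$$\Gamma(a,b)\le\exp(-c\epsilon^{-1/4})\qquad\text{whenever }b-a\ge\eta N.\tag{12}$$

Consider $\Delta(a)=\log\Gamma(o,a)-\log\Gamma(a,o+N)$. It satisfies

$$\Delta(b)-\Delta(a)=2\log\Gamma(a,b)+O(L)\qquad(a<b).$$

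It starts positive, ends negative, and moves by $O(L)$ at each step. Thus some $a_0$ has $|\Delta(a_0)|\le CL$.

Take any $a_0$ with $|\Delta(a_0)|\le L^3$. By (12), the first route in (8) dominates the second by a factor $\exp(c\epsilon^{-1/4})$ when $a\le a_0-\eta N$. The second dominates in the same way when $a\ge a_0+\eta N$. In both ranges, (8) and (12) give $|q_a|>|q_{a_0}|$. Therefore

$$|a_*-a_0|\le\eta N.\tag{13}$$

Reading off the phase of the dominant route, and using $\Theta_{a+N}=\Theta_a+\Theta_N$, proves (a).

(b) Fix an arc of $\mathbb R/\mathbb Z$, and obtain $Z'$ by conjugating the entries $Z_{jk}$ for which both $j/d$ and $k/d$ lie in it. Then $Z'$ has the same law as $Z$. Use primes for quantities built from $Z'$. We claim that $(a_*-a'_*)/N\to0$ in probability, modulo $1$. Call a quantity *negligible* if it is $O(e^{-cL^2})$.

Let $o$ maximize $|q_a|$. By (8), (12) and (2), both $q$ and $\psi$ are negligible farther than $\eta N$ blocks from $o$. The law of $|\psi|$ is shift invariant. So with probability $1-O(\eta)-o(1)$, the site $o$ is at least $3\eta N$ blocks from the two ends of the arc, and the same holds for $o'$. Work on this event.

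A truncation of $\psi$ or $\bar\psi$ is then a test vector for $H'$, and conversely. Hence $\lambda-\lambda'$ is negligible. By locality, at distance at least $L^2$ from the ends, $(v'_a,w'_a)$ agrees with $(v_a,w_a)$ outside the arc and with $(v_a,\bar w_a)$ inside it, up to negligible errors.

Thus a truncation of $q$ or $\bar q$ is a null vector of $J'$ up to negligible error. By the gap of $J'$, the site $o$ is also a center for $q'$. Use this center for both systems.

The quantity $\Gamma$ depends only on the $v_a$ and $|w_a|$. On intervals at distance at least $L^2$ from the ends, $\log\Gamma-\log\Gamma'$ is negligible, because both matrices are at least $c\epsilon^{15}$. On an interval of length $O(L^2)$, both logarithms are $O(L^2)$. Approximate additivity gives $|\Delta-\Delta'|\le CL^2$. One index $a_0$ therefore satisfies (13) for both systems. Since $\eta$ is arbitrary, the claim follows.

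Now divide the circle into $2^k$ equal arcs. By locality and tightness, conjugating one of them reverses the increment of $\Theta$ over it and preserves the other increments, up to $o(1)$ in probability. Let $(t_*,B)$ be a joint limit, and let $B_m$ be the increment of $B$ over the $m$th arc. By the claim, the law of $(t_*,(B_m)_m)$ is invariant under changing the sign of any $B_m$.

For bounded $F$, and a dyadic step function $\varphi$ with values $\varphi_m$ on the arcs, it follows that

$$\mathbb E\Big[F(t_*)e^{i\int\varphi\,dB}\Big]=\mathbb E\Big[F(t_*)\prod_m\cos(\varphi_mB_m)\Big].$$

As $k\to\infty$, the product tends in probability to $\exp(-\frac12\int\varphi^2)$. This proves independence. ∎

*Proof of Theorem 2(a).* Suppose first that $s>0$, and restrict $a$ to the range in Lemma 10(a). There the angles $\tau_a=\arg(e^{i\alpha_a}q_{a+1}/q_a)$ are $o(1)$. By (10), the ratios $\rho_a=|q_{a+1}/q_a|$ satisfy $\rho_{a-1}^{-1}+\rho_a=2+o(1)$. Summing gives

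$$\sum_a(\rho_a+\rho_a^{-1}-2)=o(N).$$

Hence $q_{a+1}/q_a=1+o(1)$ for all but $o(N)$ indices. On each such block, (2) and Theorem 4(a) show that $\psi/q_a-R\mathbf 1$ is $o(1)$ in mean square.

The limit law in Lemma 7 has no atom at zero. Therefore, for some angle $\phi_0$ and for all but a fraction $O(\eta)+o(1)$ of the indices,

$$\operatorname{sgn}\psi_j=e^{i\phi_0-i\Theta_a}\operatorname{sgn}(R\mathbf 1)_j+o(1),\qquad j\in I_a,\quad a_*\le a<a_*+N.$$

The last factor averages to $\mu$ on macroscopic arcs, by Lemma 7. By Lemma 8, $\Theta$ converges to $\varsigma B$, extended with periodic increments. By Lemma 10(b), restarting this process at the limit of $a_*/N$ again gives a Brownian motion on $[0,1]$. Take $j_*=\min I_{a_*}$, use the symmetry $B\mapsto-B$, and let $\eta\to0$.

If $s=0$, then $\max_{0\le a\le N}|\Theta_a|\to0$. By (8), $\operatorname{sgn}q_a$ is asymptotically constant on the whole cycle, and the same argument applies with no range removed.

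Finally,

$$\mathbb E\Big|\int_0^1e^{i\varsigma B}\Big|^2=2\int_0^1(1-t)e^{-\varsigma^2t/2}\,dt,$$

which gives the formula for the overlap. ∎

## 5. Lower Bounds

*Proof of Theorem 3.* Multiplying $\mathbf x_0$ entrywise by $e^{i\theta_l}$ preserves the prior. The Kullback–Leibler divergence between the laws of $X$ under the two signals is at most

$$\sigma^{-2}\sum(\theta_l-\theta_m)^2,$$

summed over the unordered band pairs. Suppose that $j$ and $k$ are at cyclic distance $n\ge\eta d$. We can arrange $\theta_j-\theta_k=\phi$ with a spike at $j$, or with a tent of slope $\phi/n$. The better choice has divergence at most

$$\phi^2\sigma^{-2}\min\{2\delta,\ \delta^3/(\eta^2d)\}.\tag{14}$$

(a) Take $k=j+\lfloor d/2\rfloor$ and $\phi^2=c\min\{1,\sigma^2/\delta+\sigma^2d/\delta^3\}$. By (14) and Pinsker's inequality, the two laws are within $1/2$ in total variation. Le Cam's two-point bound gives

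$$\mathbb E\big|z_j\bar z_k-(x_0)_j\overline{(x_0)_k}\big|^2\ge c\phi^2.$$

The average of the left side over $j$ is at most $4\,\mathbb E\mathcal L(\mathbf z)$.

(b) Suppose that $d\sigma^2/\delta^3\to\infty$, and take $\phi=\pi$. The twist reverses the sign of $(x_0)_j\overline{(x_0)_k}$, while (14) tends to zero. Hence $\mathbb E[\bar z_jz_k(x_0)_j\overline{(x_0)_k}]\to0$, uniformly over pairs at distance at least $\eta d$. Summing gives $\limsup\mathbb E\operatorname{ov}(\mathbf z)^2\le2\eta$ for every $\eta>0$.

Suppose instead that $D/\sigma^2\le1-2\alpha$ for a fixed $\alpha>0$. Introduce an auxiliary observation $X'=\sqrt{\alpha/d}\,\mathbf x_0\mathbf x_0^*+W'$, where $W'$ is an independent standard Gaussian element of $\mathcal H^d$. Let $\mathbb Q$ be the law of $(X,X')$ with the signal removed from all off-diagonal entries.

Put $\Sigma=(D/\sigma^2)P+\alpha\mathbf 1\mathbf 1^*/d$, and let $\Sigma_+$ be its positive part. With $y$ uniform on the torus,

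$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le\mathbb Ee^{y^*\Sigma_+y}\le\det(1-\Sigma_+)^{-1}.$$

For the second inequality, linearize the exponent with a standard complex Gaussian vector and use $\mathbb Ee^{2\operatorname{Re}(\bar ty_j)}\le e^{|t|^2}$. Now $\|\Sigma\|\le1-\alpha$ and

$$\operatorname{tr}\Sigma_+\le\sqrt d\,\|\Sigma\|_F=O(d/\sqrt\delta).$$

So the second moment is $e^{o(d)}$.

Consider the event $\{\mathbf z^*X'\mathbf z\ge\frac12\eta^2\sqrt\alpha\,d^{3/2}\}$. Under $\mathbb Q$ the matrix $X'$ is independent of $\mathbf z$, so the event has probability at most $e^{-cd}$. By Cauchy–Schwarz, its probability under $\mathbb P$ tends to zero. But under $\mathbb P$,

$$\mathbf z^*X'\mathbf z=\sqrt\alpha\,d^{3/2}\operatorname{ov}(\mathbf z)^2+N(0,d^2).$$

Thus $\mathbb P(\operatorname{ov}(\mathbf z)\ge\eta)\to0$ for every $\eta>0$. ∎

## 6. Concluding Remarks

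Under random noise, the small gap $\delta^3/d^2$ governs the moduli of the eigenvector but not the accuracy of its phases. Localization leaves one trace in the phases: the mismatch accumulated around the cycle is released at a single point. Spreading it evenly would give a Brownian bridge, which has half the mean square fluctuation. The case $r=1$ and the exact Bayes-optimal overlap are not determined here.

The theorems concern the exact eigenvector, whose entries can be exponentially small. An implementation therefore needs entrywise relative accuracy, and a finite-precision analysis would be useful.

Finally, Theorem 4 relies on the slow solutions forming a two-dimensional space, which is special to one-dimensional scans. Whether the phases of a localized eigenvector remain optimal for two-dimensional scans is left open.
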